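# Range-Relative Approximation of Sums of p Products of m Linear Ratios with Accuracy Exponent (pm−1)/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a sum of $p$ products of $m$ affine ratios over a rational polytope, where $p$ and $m$ are fixed, the dimension is arbitrary, and no denominator vanishes on the polytope. We give a deterministic algorithm whose error is at most $\delta$ times the range of the objective. Its running time is $\delta^{-(pm-1)/2}$ times a polynomial in the input length and $\log(1/\delta)$. The numerators may change sign, and the ratios may cancel one another to any extent. For positive data the guarantee implies the usual relative error bound. For $pm\ge2$ we show that no deterministic algorithm achieves this guarantee with a smaller exponent. This holds unconditionally in a linear optimization oracle model, and under the strong exponential time hypothesis for explicit polytopes. We also show that the logarithmic iteration bound stated for this problem by Qiu, Zhu and Yin is false.

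## 1. Introduction

The subject of this paper is the problem

$$
(FP):\quad \max\ g(x)=\sum_{j=1}^p\sigma_j\prod_{t=1}^m\frac{f_{jt}(x)}{h_{jt}(x)}\quad\text{s.t.}\quad x\in D=\{x\in\mathbb R^N: Ax\le b\}. \tag{1}
$$

Here $D$ is a nonempty polytope, $\sigma_j\in\{-1,1\}$, and the $f_{jt},h_{jt}$ are affine functions, which we call the *forms*. The data are rational, of total length $L$. Except in Theorem 5, the forms are positive on $D$. The *positive case* is that of positive forms with all $\sigma_j=1$. We put

$$
n=pm,\qquad g^*=\max_Dg,\qquad \omega=\max_Dg-\min_Dg .
$$

A point $x\in D$ is *$\delta$-approximate* if

$$
g^*-g(x)\le\delta\,\omega. \tag{2}
$$

This notion is unchanged when $g$ is shifted or multiplied by a positive number. In the positive case $\omega<g^*$, so (2) implies $g(x)\ge(1-\delta)g^*$. It can be much stronger, because $\omega/g^*$ may be exponentially small in $L$.

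Problem (FP) contains linear sum-of-ratios and linear multiplicative programming, and it is NP-hard already for two ratios [2]. Qiu, Zhu and Yin [1] proposed a convergent branch-and-bound algorithm for the positive case. Their Theorem 5 states that it reaches absolute error $\varepsilon$ within $N\lceil\log_2(N\beta\Theta/\varepsilon)\rceil$ iterations. Here $\Theta$ is the longest edge of a box containing $D$, and $\beta$ is a term-by-term bound on the partial derivatives of $g$, so that $\omega\le N\beta\Theta$. Their proof counts the depth of the search tree instead of its nodes, and Section 5 gives a counterexample to the statement. Later branch-and-bound methods for sums of ratios, such as [3], branch in an image space and relax each ratio separately.

For a fixed number of ratios, approximation schemes with relative error were obtained by Depetrini and Locatelli [4], Locatelli [5], and Mittal and Schulz [6]. They rely on positivity and monotonicity, and they search geometric grids. Such a grid on all but one of $n$ ratios has order $\delta^{-(n-1)}$ nodes.

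For the error measure (2), Vavasis [7] minimized quadratic functions with $k$ negative eigenvalues using order $\delta^{-k/2}$ convex subproblems. Del Pia [8] recently gave an approximation algorithm for such quadratics with a fixed number of integer variables. Polynomials in fixed dimension were treated by De Loera, Hemmecke, Köppe and Weismantel [9]; see also Hildebrand [10]. We know of no earlier algorithm that achieves (2) for (FP) in time polynomial in $L$ and $1/\delta$.

For fixed $p$ and $m$, we prove the following.

* For positive forms, absolute error $\varepsilon$ is reached in $\operatorname{poly}(L)\,(\omega/\varepsilon)^{(n-1)/2}$ iterations (Theorem 3). The relevant scale is the true range $\omega$, rather than $N\beta\Theta$ or $g^*$.
* For arbitrary numerators and nonvanishing denominators, a $\delta$-approximate point is found in time $\operatorname{poly}(L,\log(1/\delta))\,\delta^{-(n-1)/2}$ (Theorem 5). Compared with the grid above, the exponent is halved, the guarantee is stronger, and positivity is not needed.
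* For $n\ge2$, the exponent is optimal for (2) among deterministic algorithms, even in the positive case (Theorem 6). For explicit polytopes this assumes the strong exponential time hypothesis (SETH) [11].

The main difficulty is cancellation. A term-by-term relaxation makes errors on the scale of the individual terms, which may be far larger than $\omega$. We therefore use the individual terms only for a qualitative fact: locally, the objective is concave once $n-1$ suitable linear coordinates are fixed. Every quantitative estimate is made on the whole objective.

Several tools are borrowed. They are the Charnes–Cooper transformation [12], the large inscribed simplex of Lenstra [13], and the double envelope of Lasry and Lions [14], which we apply to only some of the variables. Writing a sum of ratios as a maximum of concave functions is also the idea of the quadratic transform of Shen and Yu [15].

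Section 2 constructs the bounding functions. Section 3 states the algorithm and proves its convergence. Section 4 gives the upper and lower complexity bounds, Section 5 gives two examples, and Section 6 concludes. Throughout, $c,c_0,c_1,c_2$ are positive constants depending only on $p$ and $m$. The polynomials in running times, including their degrees, may also depend on $p$ and $m$.

## 2. Concave Bounding Technique

### 2.1. Cells and directions of concavity

Let $\eta=1/(1600n^4)$, and let $\kappa$ be the largest value of $\max_D\varphi/\min_D\varphi$ over the $2n$ forms $\varphi$. Cover the range of each form by consecutive intervals $[r,(1+\eta)r]$, starting at its minimum. A *cell* is a nonempty subset of $D$ obtained by prescribing one interval for each form. There are at most $c(1+\ln\kappa)^{2n}$ cells. Since $\ln\kappa\le\operatorname{poly}(L)$, they can be listed in polynomial time.

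Fix a cell $C$ for the rest of this section. Divide $f_{jt}$ and $h_{jt}$ by the left endpoints of their intervals. This gives affine functions $a_{jt},b_{jt}$ with values in $[1,1+\eta]$ on $C$. Collect them in a vector $v(x)\in\mathbb R^{2n}$. Then

$$
g(x)=G(v(x)),\qquad G(v)=\sum_{j=1}^p\hat\sigma_j\prod_{t=1}^m\frac{a_{jt}}{b_{jt}},
$$

where $\hat\sigma_j$ is a rational number with the sign of $\sigma_j$. Define a linear map $w:\mathbb R^{2n}\to\mathbb R^n$ and a cube $\Omega$ by

$$
w_{jt}(v)=\begin{cases}(m+1)b_{jt}-m\,a_{jt},&\sigma_j=1,\\ a_{jt},&\sigma_j=-1,\end{cases}
\qquad
\Omega=\Big\{v:\|v-\mathbf 1\|_\infty\le\frac1{8m}\Big\}.
$$

**Lemma 1.** *$G$ is concave on every segment in $\Omega$ along which $w$ is constant.*

*Proof.* We treat each term separately and omit $j$. In a negative term the numerators are constant along the segment, and $\prod_tb_t^{-1}=\exp(-\sum_t\ln b_t)$ is convex. Hence the term is concave.

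In a positive term, write

$$
r_t=\frac{a_t}{b_t}=\frac{m+1}{m}-\frac{w_t}{mb_t},\qquad s_t=\frac{w_t}{ma_t},\qquad \rho_t=\frac{b_t'}{b_t},
$$

where primes denote derivatives along the segment. On $\Omega$ we have $|w_t-1|\le3/8$ and $a_t\ge7/8$, so $0<s_t\le2/m$. Since $w_t$ is constant, $r_t'/r_t=s_t\rho_t$ and $r_t''/r_t=-2s_t\rho_t^2$. By the Cauchy–Schwarz inequality,

$$
\frac{(\prod_tr_t)''}{\prod_tr_t}
=\Big(\sum_ts_t\rho_t\Big)^2-\sum_ts_t^2\rho_t^2-2\sum_ts_t\rho_t^2
\le\Big(\sum_ts_t-2\Big)\sum_ts_t\rho_t^2\le0.\qquad\square
$$

### 2.2. Coordinates adapted to the cell

Since $G$ is homogeneous of degree zero, one coordinate of $w$ can be normalized. On $C$ we have $1-m\eta\le w_{11}(v(x))\le1+(m+1)\eta$. Put

$$
\pi(x)=\frac{v(x)}{w_{11}(v(x))},\qquad K=\pi(C).
$$

Then $g=G\circ\pi$ on $C$, and

$$
w_{11}(v)=1,\qquad \|v-\mathbf 1\|_\infty\le\frac{(m+1)\eta}{1-m\eta}\le4n\eta\qquad(v\in K). \tag{3}
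$$

The set $K$ is a linear image of the Charnes–Cooper polytope $\hat C=\{(x,1)/w_{11}(v(x)):x\in C\}$. Linear programming therefore lets us optimize a linear function over $K$, test membership in $K$, and find a preimage in $C$ of a rational point of $K$. Let $d=\dim K\le 2n-1$.

**Lemma 2.** *In polynomial time one can find $v^0\in K$ and linearly independent vectors $e_1,\dots,e_d$ with $v^0+e_i\in K$, such that every point of $K$ has the form $v^0+\sum_i\xi_ie_i$ with $\|\xi\|_\infty\le2$.*

*Proof.* Use linear programming to find $d+1$ affinely independent images $v^0,v^0+e_1,\dots,v^0+e_d$ of vertices of $\hat C$. If $\max_K|\xi_i|>2$ for some $i$, replace $v^0+e_i$ by the image of a vertex attaining this maximum. The volume of the simplex more than doubles. All points used have polynomial encoding length, so only polynomially many replacements occur. $\square$

Let $k$ be the rank of $w(e_1),\dots,w(e_d)$. By (3), $w_{11}(e_i)=0$, and so

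$$
k\le n-1. \tag{4}
$$

Renumber so that $w(e_1),\dots,w(e_k)$ have the largest Gram determinant among all $k$-element subfamilies. By Cramer's rule, for $i>k$ we have $w(e_i)=\sum_{l\le k}\lambda_{li}w(e_l)$ with $|\lambda_{li}|\le1$. On the affine hull of $K$, introduce the coordinates

$$
y_l=\xi_l+\sum_{i>k}\lambda_{li}\xi_i\quad(l\le k),\qquad z=(\xi_{k+1},\dots,\xi_d).
$$

Then $w(v)=w(v^0)+\sum_ly_lw(e_l)$ depends only on $y$. We identify points with their coordinates and write $\psi(y,z)=G(v)$. We have

$$
K\subseteq B=Y\times Z,\qquad Y=[-4n,4n]^k,\qquad Z=[-2,2]^{d-k}.
$$

On $B$ we have $\|\xi\|_\infty\le8n$, and (3) gives $\|e_i\|_\infty\le8n\eta$. Hence, on $B$,

$$
\|v-\mathbf 1\|_\infty\le4n\eta+2n\cdot8n\cdot8n\eta\le132n^3\eta<\frac1{8m}.
$$

Thus $B\subseteq\Omega$, and Lemma 1 shows that

$$
\psi(y,\cdot)\text{ is concave on }Z\text{ for every }y\in Y. \tag{5}
$$

We next bound the derivatives in $y$ by the variation of the whole objective. Let $S$ be the set of points with $\xi\in\frac1n\mathbb Z^d$, $\xi\ge0$ and $\sum_i\xi_i\le1$. By convexity $S\subseteq K$. So we can compute

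$$
\omega_C:=\max_{v\in S}|G(v)-G(v^0)|\ \le\ \max_Cg-\min_Cg\ \le\ \omega. \tag{6}
$$

**Lemma 3.** *If $\omega_C=0$, then $g$ is constant on $C$. There is a computable integer $c_1$ such that, in the Euclidean and operator norms,*

$$
\|\nabla_y\psi\|\le c_1\omega_C,\qquad\|\nabla_y^2\psi\|\le c_1\omega_C\qquad\text{on }B.
$$

*Proof.* Let $Q=\prod_{j,t}b_{jt}$ and $P=(G-G(v^0))Q$. Then $P$ is a polynomial in $\xi$ of degree at most $n$, and $|P|\le2^n\omega_C$ on $S$. With $\xi_0=1-\sum_{i\ge1}\xi_i$, Lagrange interpolation on $S$ reads

$$
P(\xi)=\sum_{\alpha_0+\dots+\alpha_d=n}P\Big(\frac{\alpha_1}n,\dots,\frac{\alpha_d}n\Big)\prod_{i=0}^d\binom{n\xi_i}{\alpha_i}, \tag{7}
$$

where the $\alpha_i$ are nonnegative integers. If $\omega_C=0$, then $P\equiv0$, which proves the first claim.

In general, (7) bounds $P$ and its first and second partial derivatives by $c\,\omega_C$ on $\|\xi\|_\infty\le8n$. On $B$ we have $b_{jt}\ge7/8$ and $|\partial b_{jt}/\partial\xi_i|\le1$. So $1/Q$ and its first and second partial derivatives are bounded there in terms of $n$ alone. Apply the product rule to $\psi=G(v^0)+P/Q$, noting that $\partial/\partial y_l=\partial/\partial\xi_l$. $\square$

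### 2.3. The bounding functions

Suppose that $\omega_C>0$, and put $M=c_1\omega_C$. For $u\in\mathbb R^k$ and $(y,z)\in B$, define

$$
\Phi_u(y,z)=\min_{y'\in Y}\big\{\psi(y',z)+M\|y'-u\|^2\big\}-M\|y-u\|^2, \tag{8}
$$

$$
\hat u(y,z)=y+\frac{\nabla_y\psi(y,z)}{2M}.
$$

By Lemma 3, $\hat u$ takes its values in $U^0=[-4n-1,4n+1]^k$. If $k=0$, then $U^0$ is a single point and $\Phi_u=\psi$.

**Theorem 1.** *Each $\Phi_u$ is concave on $B$, and*

$$
0\le\psi(y,z)-\Phi_u(y,z)\le2M\|u-\hat u(y,z)\|^2\qquad\text{on }B. \tag{9}
$$

*Proof.* By (5), the minimum in (8) is a minimum of concave functions of $z$. The remaining term is concave in $y$. Hence $\Phi_u$ is concave. The choice $y'=y$ gives $\Phi_u\le\psi$.

For $y'=y+\Delta\in Y$, Taylor's formula and Lemma 3 give

$$
\begin{aligned}
\psi(y',z)+M\|y'-u\|^2-M\|y-u\|^2
&\ge\psi(y,z)+2M\langle\hat u-u,\Delta\rangle+\tfrac M2\|\Delta\|^2\\
&\ge\psi(y,z)-2M\|\hat u-u\|^2 .
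\end{aligned}
$$

Minimizing over $y'$ completes the proof. $\square$

The subproblem of our algorithm is the convex program

$$
(CP_u):\quad\max\{\Phi_u(y,z):(y,z)\in K\}.
$$

**Lemma 4.** *For rational $u$ and $\zeta>0$, a rational $x\in C$ with $\Phi_u(\pi(x))\ge\max_K\Phi_u-\zeta$ can be found in time polynomial in $L$ and the encoding lengths of $u$ and $\zeta$.*

*Proof.* We use the following consequence of the ellipsoid method [16, Section 4.3]. Suppose a convex body is given by a membership test, an inner ball and an outer ball. Suppose a concave function on it has a known bound on its absolute value and can be evaluated to any accuracy. Then a rational point of the body with value within $\zeta$ of the maximum can be found in oracle-polynomial time. (Apply weak optimization to the truncated hypograph, and contract the output slightly toward the centre of an inner ball to make it feasible.)

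The function minimized in (8) is rational, and it is convex on the cube $Y$ because its Hessian is at least $MI$. The quoted result therefore evaluates $\Phi_u$ to any accuracy in polynomial time.

In the coordinates $\xi$, the body $K$ contains the standard simplex and lies in $[-2,2]^d$. A bound for $|\Phi_u|$ of polynomial length follows from $B\subseteq\Omega$. Apply the result again to $K$ and $\Phi_u$, and take a preimage of the output. $\square$

## 3. Algorithm and Its Global Convergence

The algorithm branches on the parameter $u$. A *node* is a pair $(C,U)$, where $C$ is a cell and $U\subseteq U^0$ is a cube. The quantities $k$, $M$, $U^0$ and $\Phi_u$ are those of the cell $C$.

### 3.1. The branch-and-bound algorithm

**Step 1.** Given a rational $\varepsilon>0$, list the cells and compute the data of Section 2. In each cell, find a preimage of $v^0$. Let $\bar x$ be the best of these points, and put $LB=g(\bar x)$. Create the node $(C,U^0)$ for each cell with $\omega_C>0$.

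**Step 2.** For each new node $(C,U)$, let $u$ be the centre and $\ell$ the side length of $U$. Solve $(CP_u)$ to accuracy $\varepsilon/2$, obtaining $x^{C,U}\in C$. Update $\bar x$ and $LB$ if this point is better. Put

$$
UB(C,U)=g(x^{C,U})+\frac\varepsilon2+\frac{Mk\ell^2}2 .
$$

**Step 3.** Delete every node with $UB(C,U)\le LB+\varepsilon$. If no node remains, return $\bar x$.

**Step 4.** Select a node with the largest $UB$. Replace it by the $2^k$ nodes obtained by halving all edges of its cube, and go to Step 2.

An *iteration* is one execution of Step 4.

### 3.2. Convergence analysis

**Theorem 2.** *For positive forms, the algorithm stops after finitely many iterations and returns $\bar x\in D$ with $g(\bar x)\ge g^*-\varepsilon$.*

*Proof.* Since $LB\ge g(x^{C,U})$, a node survives Step 3 only if

$$
Mk\ell^2>\varepsilon. \tag{10}
$$

Only finitely many nodes satisfy (10), so the algorithm stops.

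Let $x^*$ be a maximizer and $C$ a cell containing it. If $\omega_C=0$, then $LB=g^*$ after Step 1, by Lemma 3. Otherwise, the cubes of the deleted nodes of $C$ cover $U^0$. One of them, say $U$, contains $\hat u(\pi(x^*))$. Its centre $u$ satisfies $\|u-\hat u(\pi(x^*))\|^2\le k\ell^2/4$. Using both inequalities in (9), we obtain

$$
g^*\le\Phi_u(\pi(x^*))+\frac{Mk\ell^2}2
\le\Phi_u(\pi(x^{C,U}))+\frac\varepsilon2+\frac{Mk\ell^2}2
\le UB(C,U)\le g(\bar x)+\varepsilon.\qquad\square
$$

## 4. Computational Complexity of the Algorithm

### 4.1. Upper bounds

**Theorem 3.** *For positive forms, the algorithm performs at most*

$$
c\,(1+\ln\kappa)^{2pm}\Big(\frac\omega\varepsilon\Big)^{(pm-1)/2}
$$

*iterations. A single cell $C$ accounts for at most $c\,(\omega_C/\varepsilon)^{(pm-1)/2}$ of them.*

*Proof.* By (10), a cell with $k=0$ is never split. For a cell with $k\ge1$, put $R=10n\sqrt{Mk/\varepsilon}$. At depth $i$ there are at most $2^{ik}$ cubes, each of side at most $10n\,2^{-i}$. By (10), such a cube is split only if $2^i<R$.

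If $R\le1$, no cube is split. Otherwise, by (4), the number of splits is at most

$$
\sum_{i\ge0,\ 2^i<R}2^{ik}\le2R^k\le2R^{n-1}\le2\Big(\frac{100n^3c_1\omega_C}{\varepsilon}\Big)^{(n-1)/2}.
$$

Sum over the cells and use (6). $\square$

The next theorem gives more than (2), since only the variation of $g$ near a maximizer matters. For any maximizer $x^*$, let

$$
\omega^*=g^*-\min\big\{g(x):x\in D,\ \tfrac12\varphi(x^*)\le\varphi(x)\le2\varphi(x^*)\text{ for every form }\varphi\big\}\le\omega .
$$

**Theorem 4.** *Fix $p$ and $m$, and let the forms be positive on $D$. For $\delta\in(0,1)$, a rational $x\in D$ with $g^*-g(x)\le\delta\omega^*$ can be found in time $\operatorname{poly}(L,\log(1/\delta))\,\delta^{-(pm-1)/2}$.*

*Proof.* Round $\delta$ down to a power of $1/2$. In each cell with $\omega_C=0$, take any rational point. Run the algorithm separately on each other cell, with $\varepsilon=\delta\omega_C$. Return the best point found.

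A cell containing $x^*$ lies in the set that defines $\omega^*$. For this cell, (6) gives $\omega_C\le\omega^*$, and Theorem 2 gives the error bound.

By Theorem 3, each cell needs at most $c\,\delta^{-(n-1)/2}$ subproblems. Their depth is $O(1+\log(1/\delta))$, so their centres have encoding length of that order. By Lemma 4, each takes polynomial time. Finally, there are polynomially many cells. $\square$

We now remove the sign assumption. This is our main result.

**Theorem 5.** *Fix $p$ and $m$. Let the numerators be arbitrary, and suppose that no denominator vanishes on $D$. For $\delta\in(0,1)$, a rational $x\in D$ with*

$$
\max_Dg-g(x)\le\delta\Big(\max_Dg-\min_Dg\Big)
$$

*can be found deterministically in $\operatorname{poly}(L,\log(1/\delta))\,\delta^{-(pm-1)/2}$ bit operations. The analogous statement holds for minimization.*

*Proof.* Again let $\delta$ be a power of $1/2$. After changing signs, the denominators are positive on $D$. Compute a rational $H\ge1$ with $|f_{jt}|\le H$ and $h_{jt}\ge1/H$ on $D$.

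We first need a lower bound on $\omega$. Take a rational simplex of full relative dimension in the image of $D$ under the $2n$ forms. Evaluate the objective at the points of this simplex whose barycentric coordinates are multiples of $1/n$. Let $\omega_0$ be the difference between the largest and smallest values. If $\omega_0=0$, then clearing denominators and using (7) shows that $g$ is constant, and any point of $D$ will do. Otherwise $0<\omega_0\le\omega$, and $\omega_0$ has polynomial encoding length.

Put $\theta=\delta\omega_0/(8pH^{2m})$. Cover $D$ by at most $3^n$ polytopes, by imposing on each numerator one of the conditions

$$
f_{jt}\le-\theta,\qquad |f_{jt}|\le\theta,\qquad f_{jt}\ge\theta .
$$

On each nonempty piece, form $\tilde g$ by deleting every product that has a numerator subject to the middle condition. Then

$$
|\tilde g-g|\le p\,\theta H^{2m-1}\le\delta\omega/8 .
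$$

So the range of $\tilde g$ on the piece is at most $5\omega/4$.

If no product remains, take any rational point of the piece. Otherwise the remaining numerators have constant signs, which we absorb into the $\sigma_j$. This gives an instance with positive forms, at most $p$ products, and length $\operatorname{poly}(L,\log(1/\delta))$. Apply Theorem 4 to it with accuracy $\delta/2$.

On a piece containing a maximizer of $g$, the point obtained has error at most

$$
\frac\delta2\cdot\frac{5\omega}4+2\cdot\frac{\delta\omega}8<\delta\omega .
$$

Return the best point over all pieces. For minimization, replace $g$ by $-g$. $\square$

### 4.2. Optimality of the exponent

In this subsection $k=n-1\ge1$. Since (2) is invariant under scaling, a quadratic problem can be placed in a small neighbourhood of the point where all forms equal one.

**Lemma 5.** *There are rational numbers $q_1,\dots,q_k\ge1$ and $c_0\in(0,1)$, depending only on $p,m$, with the following property. Put*

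$$
\chi(s,\tau)=\sum_{l=1}^kq_l(s_l^2-\tau_l).
$$

*For each rational $\gamma\in(0,1)$, one can write down in polynomial time an objective (1) in the variables $(s,\tau)\in[0,1]^{2k}$, with positive forms and all $\sigma_j=1$, for which the following holds. If the first $2k$ coordinates $(s,\tau)$ lie in $[0,1]^{2k}$ throughout a polytope $D$, then every $c_0\gamma$-approximate point of $D$ satisfies $\chi>\max_D\chi-\gamma$.*

*Proof.* On the $k$-dimensional space $E=\{\xi\in\mathbb R^{p\times m}:\sum_{j,t}\xi_{jt}=0\}$, consider the positive definite form

$$
q(\xi)=\frac12\sum_j\Big[\Big(\sum_t\xi_{jt}\Big)^2+\sum_t\xi_{jt}^2\Big].
$$

Gram–Schmidt orthogonalization and scaling give a rational linear map $T:\mathbb R^k\to E$ with $q(Ts)=\sum_lq_ls_l^2$ and all $q_l\ge1$. Set

$$
h_{jt}=1+\theta(Ts)_{jt},\qquad f_{11}=1-\theta^2\sum_lq_l\tau_l,\qquad f_{jt}=1\ \text{ otherwise}. \tag{11}
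$$

In the expansion of $g$ in powers of $\theta$, the linear term vanishes because $Ts\in E$, and the quadratic term is $\theta^2\chi$. Hence there is an integer $c_2\ge\sum_lq_l$ such that, for $0<\theta\le1/c_2$, the forms are positive on $[0,1]^{2k}$ and

$$
|g-p-\theta^2\chi|\le c_2\theta^3 .
$$

In particular $\omega\le4c_2\theta^2$. Take $c_0=1/(8c_2)$ and $\theta=c_0\gamma$. At a $c_0\gamma$-approximate point,

$$
\max_D\chi-\chi\le4c_2c_0\gamma+2c_2\theta=\tfrac34\gamma.\qquad\square
$$

**Theorem 6.** *Fix $p,m$ with $pm\ge2$, and consider deterministic algorithms that find $\delta$-approximate points in the positive case.*

*(i) Suppose $D$ is accessed only through an oracle that returns a maximizer over $D$ of a given linear function. Then, for all small $\delta$, at least $c\,\delta^{-(pm-1)/2}$ calls are needed in the worst case.*

*(ii) Suppose $D$ is given explicitly and SETH holds. Then no algorithm runs in time $\operatorname{poly}(L,\log(1/\delta))\,\delta^{-\alpha}$ with $\alpha<(pm-1)/2$.*

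*Proof.* (i) Let $\nu$ be the largest integer with $c_0/(4\nu^2)\ge\delta$. Use Lemma 5 with $\gamma=1/(4\nu^2)$. For $s\in\{0,1/\nu,\dots,1\}^k$, let $V_s=(s,s_1^2,\dots,s_k^2)$. Define

$$
D_\circ=\operatorname{conv}\{\tfrac12(V_s+V_{s'}):s\ne s'\},\qquad D_s=\operatorname{conv}(D_\circ\cup\{V_s\}).
$$

At each of these midpoints, $\chi=-\frac14\sum_lq_l(s_l-s_l')^2\le-\gamma$. Since $\chi$ is convex, $\chi\le-\gamma$ on $D_\circ$. On the other hand, $\chi(V_s)=0$.

A linear function can exceed its maximum over $D_\circ$ at no more than one $V_s$, since otherwise it would also do so at a midpoint. Suppose the algorithm makes fewer than $(\nu+1)^k$ calls on $D_\circ$. Then all the answers are also valid for some $D_s$. The output lies in $D_\circ$, so by Lemma 5 it is not $\delta$-approximate for $D_s$. Hence at least $(\nu+1)^k>(c_0/(4\delta))^{k/2}$ calls are needed.

(ii) As in Matsui's reduction [2], we encode Boolean assignments by points on parabolas. The encoding adapts the tent-map expansion of $s^2$ used by Yarotsky [17].

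Take a CNF formula whose variables, after padding, form $k$ blocks of size $\nu$. We may assume that no variable occurs twice in a clause. Let $\mu=2+1/\nu$. For each block, omitting the block index, introduce variables $\rho_0,\dots,\rho_\nu\in[0,1]$ with $\rho_\nu=0$ and

$$
\alpha_i^+:=\mu\rho_{i-1}-\rho_i\ge0,\qquad \alpha_i^-:=\mu(1-\rho_{i-1})-\rho_i\ge0\qquad(1\le i\le\nu).
$$

Note that $\alpha_i^++\alpha_i^-=\mu-2\rho_i\ge1/\nu$. Put $s=\rho_0$ and $\tau=s-(\mu-1)\sum_{i=1}^\nu\mu^{-2i}\rho_i$. Direct expansion gives

$$
\alpha_i^+\alpha_i^-=\mu^2\rho_{i-1}(1-\rho_{i-1})-\rho_i(1-\rho_i)-(\mu-1)\rho_i .
$$

Multiplying by $\mu^{-2i}$ and summing, we get

$$
\tau-s^2=\sum_{i=1}^\nu\mu^{-2i}\alpha_i^+\alpha_i^- . \tag{12}
$$

In particular $0\le s^2\le\tau\le s\le1$.

Associate $\alpha_i^+$ with the $i$th Boolean variable of the block, and $\alpha_i^-$ with its negation. For each clause, require the quantities associated with its literals to have sum at least $1/\nu$. These constraints define a polytope $D$ of polynomial size.

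Suppose the formula has a satisfying assignment. Working backward from $\rho_\nu=0$, set $\rho_{i-1}=1-\rho_i/\mu$ if variable $i$ is true, and $\rho_{i-1}=\rho_i/\mu$ otherwise. False literals then get the value $0$, and true literals get at least $1/\nu$. The resulting point lies in $D$, and $\chi=0$ there by (12).

Suppose the formula is unsatisfiable, and take any point of $D$. Call variable $i$ true when $\alpha_i^+\ge\alpha_i^-$. Some clause has only false literals, and one of them has value at least $1/(k\nu^2)$. The opposite literal has at least the same value. Since $\mu^{2\nu}\le3\cdot4^\nu$, identity (12) gives

$$
\chi\le-\gamma,\qquad\text{where }\gamma=\frac{4^{-\nu}}{3k^2\nu^4}.
$$

Emptiness of $D$ can be tested in polynomial time. If $D$ is nonempty, then by Lemma 5 a $c_0\gamma$-approximate point decides satisfiability. An algorithm as in (ii) would therefore solve CNF-SAT with $k\nu$ variables in time $2^{(2\alpha/k)k\nu}$ times a polynomial. Since $2\alpha/k<1$, this contradicts SETH. $\square$

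## 5. Examples

**Example 1 (the bound of [1] fails).** Let

$$
g(x)=\frac{x+1}{2x+3}+\frac{x+2}{2x+3}\equiv1,\qquad D=[0,1],
$$

and write $h(x)=2x+3$. On a subinterval, the relaxation of [1] overestimates the logarithm of each numerator, replaces $\ln h$ by its chord, and overestimates the exponential. At the midpoint $x_0$ of an interval of length $\ell$, its value is therefore at least

$$
\frac{h(x_0)}{\sqrt{(h(x_0)-\ell)(h(x_0)+\ell)}}\ge1+\frac{\ell^2}{50}.
$$

The lower bound always equals $1$. So that algorithm cannot stop until every interval has $\ell\le\sqrt{50\varepsilon}$. It splits one interval per iteration, and thus needs at least $(50\varepsilon)^{-1/2}-1$ iterations. This contradicts [1, Theorem 5] for small $\varepsilon$. The algorithm of Section 3 performs no iteration on this instance, since every $\omega_C$ is zero.

**Example 2 (range versus magnitude).** Fix $D$ and let $\theta\to0$ in (11). The input grows by only $O(\log(1/\theta))$ bits, while $g^*\to p$ and $\omega=O(\theta^2)$. To guarantee (2), a relative-error scheme must be run with accuracy $O(\delta\theta^2)$. The running time in Theorem 5 depends on $\theta$ only through a polynomial in $\log(1/\theta)$.

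## 6. Conclusions

For fixed $p$ and $m$ and nonvanishing denominators, (FP) can be solved to within a fraction $\delta$ of its range with accuracy exponent $(pm-1)/2$, whatever the signs of the numerators. This exponent is optimal in the two senses of Theorem 6. The lower bounds concern the measure (2) only. The constants and the number of cells grow quickly with $pm$, and we make no claim about practical speed. Natural next questions are how far the number of cells can be reduced, and whether the same exponent is attainable with a fixed number of integer variables.

## References

[1] Y. Qiu, Y. Zhu, and J. Yin, "An efficient algorithm for solving a class of fractional programming problems," *Mathematical Problems in Engineering*, 2021.

[2] T. Matsui, "NP-hardness of linear multiplicative programming and related problems," *Journal of Global Optimization*, vol. 9, pp. 113–119, 1996.

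[3] H. Jiao and Y. Shang, "Image space branch-reduction-bound algorithm for globally solving the sum of affine ratios problem," *Journal of Computational Mathematics*, vol. 43, pp. 203–228, 2025.

[4] D. Depetrini and M. Locatelli, "Approximation of linear fractional-multiplicative problems," *Mathematical Programming*, vol. 128, pp. 437–443, 2011.

[5] M. Locatelli, "Approximation algorithm for a class of global optimization problems," *Journal of Global Optimization*, vol. 55, pp. 13–25, 2013.

[6] S. Mittal and A. S. Schulz, "An FPTAS for optimizing a class of low-rank functions over a polytope," *Mathematical Programming*, vol. 141, pp. 103–120, 2013.

[7] S. A. Vavasis, "Approximation algorithms for indefinite quadratic programming," *Mathematical Programming*, vol. 57, pp. 279–311, 1992.

[8] A. Del Pia, "Rational Jacobi rotations and the complexity of approximating mixed integer quadratic programming," arXiv:2607.29386, 2026.

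[9] J. A. De Loera, R. Hemmecke, M. Köppe, and R. Weismantel, "FPTAS for optimizing polynomials over the mixed-integer points of polytopes in fixed dimension," *Mathematical Programming*, vol. 115, pp. 273–290, 2008.

[10] R. Hildebrand, "A short proof of a range-relative FPTAS for polynomial integer optimization over bounded polyhedra," arXiv:2610.29573, 2026.

[11] R. Impagliazzo and R. Paturi, "On the complexity of k-SAT," *Journal of Computer and System Sciences*, vol. 62, pp. 367–375, 2001.

[12] A. Charnes and W. W. Cooper, "Programming with linear fractional functionals," *Naval Research Logistics Quarterly*, vol. 9, pp. 181–186, 1962.

[13] H. W. Lenstra, Jr., "Integer programming with a fixed number of variables," *Mathematics of Operations Research*, vol. 8, pp. 538–548, 1983.

[14] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel Journal of Mathematics*, vol. 55, pp. 257–266, 1986.

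[15] K. Shen and W. Yu, "Fractional programming for communication systems, Part I: Power control and beamforming," *IEEE Transactions on Signal Processing*, vol. 66, pp. 2616–2630, 2018.

[16] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[17] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, pp. 103–114, 2017.
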